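# What the convex hull of cryo-EM images determines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The denoiser of Fefferman, Gangopadhyay, Lassas, Marty and Narayanan projects a noisy cryo-EM image onto the convex hull of the clean images, which it learns through its support function. We ask whether this hull determines the molecule up to rotation and reflection. In general it does not: we construct families of smooth densities, with arbitrarily many parameters, that share one hull. We then prove that such examples are confined to a narrow class. A compactly supported $L^2$ molecule is determined by its hull unless it has both a finite spherical harmonic expansion and a plane about which every perpendicular line is balanced. In particular, the hull determines every molecule whose support is not spherically symmetric. In finite-dimensional models, a molecule without such a plane is recovered from the support function with Lipschitz stability.

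## 1 Introduction

Passing from a set to its convex hull usually destroys most of the set. A hypocycloid, for example, has the same hull as its finitely many cusps. The images of a single object, however, satisfy many consistency relations, and these may restore what the relaxation has removed.

We work in the three-dimensional cryo-EM model of Fefferman, Gangopadhyay, Lassas, Marty and Narayanan [8]. A *molecule* is a real function $f\in L^2(B)$, where $B=B_3(0,1/2)$. Its image in orientation $R\in SO(3)$ is
$$\Phi_f(R)=F(f\circ R),\qquad Fg(y)=\int g(y,z)\,dz .$$
Let $\mathcal M_f\subset L^2(\mathbb R^2)$ be the set of images and $K_f$ its closed convex hull. Molecules $f,g$ are *congruent* if $g=f\circ O$ for some $O\in O(3)$. Congruent molecules have the same image set.

The algorithm of [8] estimates the support function of $K_f$, after pixel sampling and PCA, and uses it only to denoise. We ask whether it has also learned the molecule: **does $K_f=K_g$ imply that $f$ and $g$ are congruent?**

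The hull records neither the orientations, nor their distribution, nor which of its non-extreme points are images. Our uniqueness proof therefore has two stages.

1. **Abundance of extreme images.** We show that the viewing directions of the extreme images lie on no algebraic curve. This is the main step, and it is the one that fails in our counterexamples.
2. **Rigidity.** We show that two molecules with these extreme images in common are congruent.

Earlier uniqueness theorems start from the images themselves or from their distribution. Common lines orient the images of an asymmetric object [9, 15]. The moment method gives uniqueness under asymmetry conditions on moments of low order; see Lamberg [11], and Kurlberg and Zickert [10] for a model with diffraction. Generic band-limited molecules can be recovered from low-order statistics of the images [1, 2]. Panaretos [12] states that non-congruent densities always have mutually singular image laws. That statement needs an additional hypothesis (Remark A.4), and we do not use it.

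Without the X-ray transform, the hull would be an orbitope [14] and its support function a max filter [5]. Uniqueness would then be immediate, because an orbit lies on a sphere. We know of no earlier result on recovering a molecule from the projected hull.

We borrow several ideas. Passing to moments is the basis of the moment method, and isolating a tilt series by an extremal condition appears in [10]. Section 3 is an infinitesimal form of the common lines argument. The normal bundle is used as by Chern and Lashof [6].

### 1.1 Preliminaries

A molecule is *band-limited* if there is an $L$ such that, for almost every $r$, the function $\omega\mapsto f(r\omega)$ is a sum of spherical harmonics of degree at most $L$. A plane $n^\perp$ is *balanced* if
$$\int s\,f(y+sn)\,ds=0\quad\text{for almost every }y\in n^\perp .$$
A mirror plane is an example.

**Preview of the main result.** The precise statements are Theorems 2.1, 5.1 and 5.3.

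**Main Theorem** (informal). *The hull determines every molecule that is not band-limited, and every molecule that has no balanced plane. In the second case, recovery within a finite-dimensional model is Lipschitz stable. Among the remaining molecules there are families of arbitrarily large dimension with a single hull.*

Write $e(t)=(\cos t,\sin t,0)$ and $Q(\xi)=\xi_1^2+\xi_2^2+\xi_3^2$. The columns of $R$ are $r_1,r_2,r_3$, and $r_3$ is the *viewing direction*. The moment forms $\phi_j(\xi)=\int\langle x,\xi\rangle^jf(x)\,dx$ satisfy
$$\int (y_1\cos t+y_2\sin t)^j\,\Phi_f(R)(y)\,dy=\phi_j(Re(t)).\tag{1.1}$$
A *system* is any sequence $\phi=(\phi_j)$ of real homogeneous polynomials, regarded as a map on $S^2$.

| Symbol | Meaning |
|---|---|
| $u_R(t)=\phi(Re(t))$ | the *view* in orientation $R$ |
| $u_R^\perp(t)=(\partial_{r_3}\phi)(Re(t))$ | derivative normal to the great circle |
| $K_\phi$ | set of averages $\int u_R\,d\pi(R)$, with $\pi$ a probability measure |
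| $C_\phi=\{u(0):u\in K_\phi\}$ | closed convex hull of $\phi(S^2)$ |
| $\phi^N$ | the truncation $(\phi_j)_{j\le N}$ |
| $V(p)$ | set of views of a single polynomial $p$ |

Moments determine a compactly supported function. Hence (1.1) identifies the compact convex sets $K_f$ and $K_\phi$, and molecules are congruent exactly when their systems are. We use the basic theory of semialgebraic sets [4], together with four facts.

**(F1)** Extreme points of $K_\phi$ are views, by Milman's theorem. Thus if $K_\phi=K_{\tilde\phi}$, every extreme view of $\phi$ is a view of $\tilde\phi$.

**(F2)** By Hilbert's basis theorem, for all large $N$ the equality $\phi^N(\xi)=\phi^N(\xi')$ on $S^2$ implies $\phi(\xi)=\phi(\xi')$, and $d\phi^N(\xi)=0$ implies $d\phi(\xi)=0$. For such $N$, a view or a value of $\phi$ is extreme whenever its truncation is extreme in the truncated hull.

**(F3)** Write a nonzero $\phi_j$ as a power of $Q$ times a form $p_j$ of degree $k_j$ that is not divisible by $Q$. Then $\phi_j(Re(t))$ has degree at most $k_j$ in $t$, and its coefficient of $e^{ik_jt}$ is
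$$2^{-k_j}p_j(r_1-ir_2).$$
The map $r_3\mapsto[r_1-ir_2]$ is a bijection onto the projective conic $Q=0$. So this coefficient vanishes for only finitely many $r_3$. We call $\phi$ band-limited if the $k_j$ are bounded, a property that depends only on $K_\phi$. This agrees with the definition for molecules, because $k_j$ is the top harmonic degree of $\phi_j$ and $f\mapsto\phi_j$ commutes with rotations.

**(F4)** Since $\partial_n\phi_j(\xi)=j\int\langle x,\xi\rangle^{j-1}\langle x,n\rangle f\,dx$, the plane $r_3^\perp$ is balanced exactly when $u_R^\perp\equiv0$.

A subset of $S^2$ is *Zariski dense* if every polynomial vanishing on it vanishes on $S^2$.

## 2 Molecules with a common hull

We begin with an analogue of the hypocycloid. Every image of every molecule below is an average of rotated and reflected copies of one fixed image.

**Theorem 2.1.** *Let $k\ge3$ be odd. Let $\mathcal P_k$ be the set of real trigonometric polynomials $\psi$ with odd frequencies at most $k$ and $\max|\psi|=1$. There are smooth probability densities $f_\psi$, $\psi\in\mathcal P_k$, supported in $B$, that all have the same hull. The densities $f_\psi$ and $f_{\tilde\psi}$ are congruent only if $\tilde\psi(\theta)=\psi(\theta_0\pm\theta)$ for some $\theta_0$.*

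We use two classical results [13]. The Bernstein–Szegő inequality gives $\psi'^2\le k^2(1-\psi^2)$ for $\psi\in\mathcal P_k$. The interpolation formula of M. Riesz writes the derivative of a trigonometric polynomial of degree at most $m$ as $u'=\sum_i a_iu(\cdot+t_i)$, with $\sum_i|a_i|=m$.

*Proof.* Put $m=k^2+2$. The formula $q_\psi(s\cos\theta,s\sin\theta)=s^m\psi(\theta)$ defines a binary form of degree $m$. For $0<\epsilon<1$, set
$$p_\psi(\xi)=\xi_3^m+\epsilon\,q_\psi(\xi_1,\xi_2).$$

**1. The candidate hull.** Let $\mathcal T$ be the space of trigonometric polynomials with odd frequencies at most $m$. Put $\mathbf c=\cos^mt$ and $\mathbf s=\sin^mt$. Let $\mathcal K_\epsilon$ be the convex hull of all translates of $\mathbf c\pm\epsilon\mathbf s$. (The body $\mathcal K_0$ is a linear image of the Barvinok–Novik orbitope [3].)

Translation by $\pi$ is negation, and the translates of $\mathbf c$ span $\mathcal T$. Also $\mathcal K_0\subset\mathcal K_\epsilon$. Hence $\mathcal K_\epsilon$ is the unit ball of a translation-invariant norm $\|\cdot\|_\epsilon\le\|\cdot\|_0$. By the Riesz formula,
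$$\|u''\|_\epsilon\le m^2\|u\|_\epsilon .\tag{2.1}$$

**2. Every view lies in $\mathcal K_\epsilon$.** After a shift of $t$, every parametrized great circle has the form
$$\cos t\,\big(ae_3+b\,e'(\theta)\big)+\sin t\,e(\theta),\qquad a\ge0,\quad a^2+b^2=1 .$$
Write $\psi,\psi'$ for the values at $\theta$. The corresponding view of $p_\psi$ is
$$u=a^m\mathbf c+\epsilon\Big(\psi\,\mathbf s+\frac{b\psi'}m\,\mathbf s'\Big)+\epsilon b^2\mathbf r,$$
where $\|\mathbf r\|_0$ is bounded in terms of $m$ alone. Put $u_1=\mathbf c+\epsilon(\psi\mathbf s+b\psi'\mathbf s'/m)$. Since $1-a^m\le mb^2$,
$$\|u-a^mu_1\|_\epsilon\le C_m\epsilon b^2 .\tag{2.2}$$

We claim that $\|u_1\|_\epsilon\le1+k^2b^2/2$. If $|\psi|=1$, then $\psi'=0$ and $u_1\in\mathcal K_\epsilon$. Otherwise set
$$w_\pm=\frac{1\pm\psi}2,\qquad \tau_\pm=\pm\frac{b\psi'}{2mw_\pm},\qquad
\bar u=\sum_\pm w_\pm(\mathbf c\pm\epsilon\mathbf s)(\cdot+\tau_\pm)\in\mathcal K_\epsilon .$$
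We have $w_+\tau_++w_-\tau_-=0$ and $w_+\tau_+-w_-\tau_-=b\psi'/m$. So $u_1$ is the first-order Taylor expansion of $\bar u$ in the shifts. By (2.1) and the Bernstein–Szegő inequality,
$$\|u_1-\bar u\|_\epsilon\le\frac{m^2}2\sum_\pm w_\pm\tau_\pm^2=\frac{b^2\psi'^2}{2(1-\psi^2)}\le\frac{k^2b^2}2 .$$
This proves the claim.

Since $a^m\le e^{-mb^2/2}$ and $m-k^2=2$, the claim and (2.2) give
$$\|u\|_\epsilon\le e^{-b^2}+C_m\epsilon b^2\le1$$
once $\epsilon\le1/(2C_m)$. Conversely, $\mathbf c\pm\epsilon\mathbf s$ are the views with $b=0$ and $\psi(\theta)=\pm1$. Therefore $\operatorname{conv}V(p_\psi)=\mathcal K_\epsilon$ for every $\psi\in\mathcal P_k$.

**3. The molecules.** Take smooth radial probability densities $\chi,\chi_0$ supported in $B$, with $\chi_0>0$ on the support of $\chi$. For small $\eta>0$, each
$$f_\psi=\chi_0+\eta\,p_\psi(\partial)\chi$$
is a probability density. Its images are
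$$\Phi_{f_\psi}(R)=F\chi_0+\eta\,p_\psi(r_1\partial_1+r_2\partial_2)F\chi .$$
This is a fixed affine function of the view of $p_\psi$, so the hull does not depend on $\psi$.

The $m$-th moment form of $f_\psi$ is $-\eta\,m!\,p_\psi$, and $e_3$ is the unique maximizer of $p_\psi$ on $S^2$. A congruence must therefore fix $e_3$ and act on $\theta$ by a rotation or reflection. ∎

The congruence classes form a family with $k-1$ parameters. For $k=3$, the choice $\psi=\cos3\theta$ gives a molecule with a threefold axis and three mirror planes, while $\psi\propto\cos\theta+\sin3\theta$ gives one with no symmetry. So the hull need not reveal the symmetry group, or whether the molecule is chiral.

## 3 Recovering orientations from shared views

Let $L_i$ be the left-invariant vector field on $SO(3)$ generated by $\xi\mapsto e_i\times\xi$, so that $[L_1,L_2]=L_3$. Regard $u=u_R(t)$ as a function of $(R,t)$. For every system,
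$$L_1u=\sin t\;u^\perp,\qquad L_2u=-\cos t\;u^\perp,\qquad L_3u=u' .\tag{3.1}$$
In particular, $u$ is annihilated by $L_3-\partial_t$ and by $\cos t\,L_1+\sin t\,L_2$.

Call $R$ *regular* for $\phi$ if the identity $\alpha u_R'+\beta u_R^\perp\equiv0$ forces $\alpha=\beta=0$, where $\alpha$ is a real linear form and $\beta$ a real quadratic form in $(\cos t,\sin t)$. This is the linear independence of five vectors. A regular orientation is therefore regular for $\phi^N$ when $N$ is large. By analyticity, the regular orientations of $\phi^N$ then form a dense open set.

**Lemma 3.1.** *Let $W_1,W_2$ be tangent vectors at a regular orientation, with $\cos t\,W_1u+\sin t\,W_2u\equiv0$. Then $(W_1,W_2)=\kappa(L_1,L_2)$ for some $\kappa\in\mathbb R$. In particular, $R\mapsto u_R$ is an immersion there.*

*Proof.* Write $W_i=\sum_lw_{il}L_l$. By (3.1), the hypothesis says that $\alpha u'+\beta u^\perp=0$, where
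$$\alpha=w_{13}\cos t+w_{23}\sin t,\qquad \beta=-w_{12}\cos^2t+(w_{11}-w_{22})\cos t\sin t+w_{21}\sin^2t .$$
All five coefficients must vanish. The last assertion is the case $W_2=0$. ∎

**Lemma 3.2.** *Suppose that $\phi$ has a regular orientation, and that the viewing directions of those views of $\phi$ that are also views of $\tilde\phi$ are Zariski dense. Then $\phi$ and $\tilde\phi$ are congruent.*

*Proof.* Fix a large $N$, and let $u,\tilde u$ denote the truncated views. The set of $R$ such that $u_R=\tilde u_{\tilde R}$ for some $\tilde R$ is semialgebraic, and membership in it depends only on $r_3$. Its viewing directions are Zariski dense, so it has nonempty interior. Semialgebraic selection gives a connected open set $U$ of regular orientations and a smooth map $\Theta:U\to SO(3)$ with $u_R=\tilde u_{\Theta(R)}$.

Since $u$ is an immersion, $\Theta$ is a local diffeomorphism. Put $W_i=\Theta^*L_i$. Applying (3.1) to $\tilde u$ gives
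$$W_3u=u',\qquad \cos t\,W_1u+\sin t\,W_2u=0.$$
By Lemma 3.1, $W_3=L_3$ and $(W_1,W_2)=\kappa(L_1,L_2)$ for a smooth function $\kappa$. The $L_3$ component of $[W_1,W_2]=W_3$ gives $\kappa^2=1$.

It follows that $R\mapsto\Theta(R)\operatorname{diag}(\kappa,\kappa,1)$ preserves all left-invariant fields. So it is left multiplication by some $O'\in SO(3)$. With $O=\kappa O'$ we have $\Theta(R)e(t)=ORe(t)$. Thus $\tilde\phi^N\circ O=\phi^N$ on an open subset of $S^2$, and hence on $S^2$.

The sets of such $O\in O(3)$ are compact, nonempty and decreasing in $N$, so they have a common element. ∎

The stability theorem needs the linearized statement.

**Lemma 3.3.** *Let $u,v$ be the views of two finite systems. Suppose that $v=Wu$ for a smooth vector field $W$ on a connected open set of orientations that are regular for the first system. Then $W(R)=XR$ for a fixed $X\in\mathfrak{so}(3)$.*

*Proof.* Apply the two annihilating operators to $v=Wu$. This gives
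$$[L_3,W]u=0,\qquad \cos t\,[L_1,W]u+\sin t\,[L_2,W]u=0.$$
By Lemma 3.1, $[L_3,W]=0$ and $[L_i,W]=\kappa L_i$ for $i=1,2$. The Jacobi identity gives
$$0=[L_3,W]=[\kappa L_1,L_2]+[L_1,\kappa L_2].$$
The $L_3$ component of the right side is $2\kappa$, so $\kappa=0$. Thus $W$ commutes with all left-invariant fields and is right-invariant. ∎

## 4 Extreme points of the hull

### 4.1 Systems that are not band-limited

**Observation 4.1.** *A view $u$ is extreme in $K_\phi$ if $u(t)$ is extreme in $C_\phi$ for infinitely many $t\in[0,2\pi)$.*

Indeed, suppose that $u=\int u_R\,d\pi$. At each such $t$ we have $u_R(t)=u(t)$ for $\pi$-almost every $R$. Take countably many such $t$. Since the components are trigonometric polynomials, $u_R=u$ almost surely.

**Proposition 4.2.** *Suppose that $\phi$ is not band-limited. There is a semialgebraic set $\Sigma\subset S^2$ such that $\phi(\Sigma)$ is an uncountable set of extreme points of $C_\phi$. Moreover, the viewing directions of the extreme views are Zariski dense.*

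*Proof.* The algebraic set $Z=\{\xi\in S^2:d\phi(\xi)=0\}$ has finitely many components. Each is connected by piecewise smooth paths, so $\phi$ is constant on it. Let $l$ be the number of points of $\phi(Z)$.

The $k_j$ are unbounded, so $\phi(S^2)$ has infinite affine dimension. Choose $N$ as in (F2), and so large that $C^N=\operatorname{conv}\phi^N(S^2)$ has dimension at least $l$.

The body $C^N$ is not a polytope. Otherwise each vertex would maximize an open set of linear functionals, and its preimages would lie in $Z$. There would then be at most $l$ vertices, too few for the dimension. The extreme points of $C^N$ therefore form an infinite semialgebraic set, which is uncountable. Let $\Sigma$ be its preimage in $S^2$. The first assertion follows from (F2).

If $\Sigma$ has interior, Observation 4.1 applies to every great circle that meets the interior, and we are done.

Otherwise $\dim\Sigma\le1$, so all but finitely many fibers of $\phi|_\Sigma$ are finite. By (F3), for all but countably many $\omega$, the components of $\phi$ have unbounded degree on the great circle $\omega^\perp$. Hence there are uncountably many values $a=\phi(\omega)$, $\omega\in\Sigma$, for which $\phi^{-1}(a)$ is finite and $\phi(\omega^\perp)$ spans an infinite-dimensional space.

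For such a value, $\{u\in K_\phi:u(0)=a\}$ is a closed face of $K_\phi$. It contains all views with $r_1=\omega$. Evaluating these at $t=\pi/2$ shows that the face is infinite-dimensional. By the Krein–Milman theorem it has infinitely many extreme points, and these are extreme views with $r_1\in\phi^{-1}(a)$. Infinitely many of them have the same first column $\omega_a$.

Thus each of the infinitely many great circles $\omega_a^\perp$ contains infinitely many extreme viewing directions. A polynomial vanishing at these directions vanishes on all these circles, and therefore on $S^2$. ∎

### 4.2 Molecules without a balanced plane

For a band-limited molecule every face is finite-dimensional, so a different argument is needed. We maximize the highest in-plane frequency.

**Proposition 4.3.** *Suppose that $f$ has no balanced plane, and let $N$ be large. Write $\Psi(R)\in\mathbb R^n$ for the truncated view and $U$ for the set of regular orientations of $\phi^N$.*

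1. *There is a nonempty open set of $\nu\in\mathbb R^n$ for which every maximizer of $\langle\nu,\Psi\rangle$ lies in $U$.*
2. *The extreme views of $\phi$ include those from a set of orientations of positive Haar measure.*

*Proof.* The molecule is not radial, so $k=k_j\ge1$ for some $j$. Put $P(R)=p_j(r_1-ir_2)$. By (F3), $\operatorname{Re}P$ is a linear functional of the view. Let $R$ maximize it. In-plane rotation multiplies $P$ by an arbitrary phase, so $P(R)>0$.

Put $D=(\partial_{r_3}p_j)(r_1-ir_2)$. Then $L_1P=-iD$ and $L_2P=-D$. Both have zero real part at $R$, so $D=0$.

The $j$-th component of $u_R^\perp$ has degree at most $k-1$, and its coefficient of $e^{i(k-1)t}$ is $2^{1-k}D=0$. The $j$-th component of $u_R'$ has degree exactly $k$. In an identity $\alpha u_R'+\beta u_R^\perp=0$, the frequency $k+1$ of the $j$-th component therefore gives $\alpha=0$. By (F4), $u_R^\perp\not\equiv0$, so $\beta=0$.

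Thus every maximizer of $\operatorname{Re}P$ is regular. By compactness they all lie in $U$ once $N$ is large. The same then holds for all nearby functionals, which proves part 1.

Since $\Psi$ is an immersion on $U$, the normal bundle
$$\mathcal N=\{(R,\nu):R\in U,\ \nu\perp\operatorname{im}d\Psi_R\}\tag{4.1}$$
is an $n$-dimensional real-analytic manifold. Let $\mathcal X$ be the set of $R\in U$ for which $\Psi(R)$ is extreme in the truncated hull.

A support function is differentiable almost everywhere, so almost every $\nu$ exposes a single point. By part 1, the portion of $\mathcal N$ over $\mathcal X$ projects onto a set of $\nu$ of positive measure. A smooth map between $n$-manifolds sends null sets to null sets. Hence $\mathcal X$ has positive measure, and (F2) gives part 2. ∎

## 5 Main Results

**Theorem 5.1.** *Let $f,g\in L^2(B)$ satisfy $K_f=K_g$. If $f$ is not band-limited, or if $f$ has no balanced plane, then $f$ and $g$ are congruent.*

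*Proof.* Let $\phi,\tilde\phi$ be the two systems. If $f$ has no balanced plane, combine Proposition 4.3, (F1) and Lemma 3.2.

Now suppose that $\phi$ is not band-limited. By (F3), neither is $\tilde\phi$. If either system has a regular orientation, combine Proposition 4.2, (F1) and Lemma 3.2. If neither has one, apply Proposition A.3. ∎

The second paragraph of this proof applies to arbitrary systems.

**Corollary 5.2.**

1. *The hull determines every molecule whose support is not rotation invariant. It also determines every indicator function.*
2. *The image set $\mathcal M_f$ determines every molecule.*

*In each case, uniqueness holds up to congruence among all of $L^2(B)$.*

*Proof.* On almost every sphere about the origin, a band-limited molecule is a polynomial. It is therefore zero there or nonzero almost everywhere, so its support is rotation invariant. In particular a band-limited indicator is radial. The hull of a radial molecule is a point, which determines all the moment forms. This proves part 1.

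For part 2, let $\mathcal M_f=\mathcal M_g$. We may assume that some $\phi_j$ is nonconstant on $S^2$. Append all powers of $\phi_j$ to $\phi$, and all powers of $\tilde\phi_j$ to $\tilde\phi$. The enlarged systems have the same views and are not band-limited, so they are congruent. ∎

Part 2 shows that the ambiguity in Theorem 2.1 is caused entirely by the convex relaxation.

Below, $d_{\mathrm H}$ denotes Hausdorff distance in $L^2$.

**Theorem 5.3.** *Let $E\subset L^2(B)$ be a finite-dimensional $O(3)$-invariant subspace, and let $f\in E$ have no balanced plane. There is a constant $C=C(f,E)$ such that*
$$\min_{O\in O(3)}\|g-f\circ O\|_{L^2}\le C\,d_{\mathrm H}(K_f,K_g)\qquad\text{for all }g\in E .$$

*Proof.* Suppose not. Then there are $g_i\in E$, at distances $\epsilon_i>0$ from the orbit of $f$, with $d_{\mathrm H}(K_f,K_{g_i})=o(\epsilon_i)$.

**1. Localization.** The quantity $\max_R\|\Phi_g(R)\|$ is a norm on $E$ and is determined by $K_g$, so the $g_i$ are bounded. Every limit point has hull $K_f$, so $\epsilon_i\to0$ by Theorem 5.1.

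Replace each $g_i$ by its congruent copy nearest to $f$. Then $g_i=f+\epsilon_i\zeta_i$, where $\zeta_i$ is a unit vector orthogonal to
$$T=\Big\{\tfrac d{ds}\big|_{s=0}f\circ e^{sX}:X\in\mathfrak{so}(3)\Big\}.$$
Pass to a subsequence along which $\zeta_i\to\zeta$.

**2. Linearization.** Take $N$ as in Proposition 4.3, and so large that the moment forms of order at most $N$ separate $E$. Let $\Psi_\zeta$ be the truncated view of $\zeta$. For fixed $\nu$, differentiation of a maximum over a compact set gives
$$\max_R\langle\nu,\Psi+\epsilon_i\Psi_{\zeta_i}\rangle=\max_R\langle\nu,\Psi\rangle+\epsilon_i\max_{R\in\operatorname{argmax}\langle\nu,\Psi\rangle}\langle\nu,\Psi_\zeta(R)\rangle+o(\epsilon_i).$$
The coefficient of $\epsilon_i$ must vanish. So for every $\nu$, some maximizer $R$ satisfies $\langle\nu,\Psi_\zeta(R)\rangle=0$.

**3. Rigidity.** Consider the analytic function $\langle\nu,\Psi_\zeta(R)\rangle$ on the bundle (4.1). By Proposition 4.3(1), the projection of its zero set contains an open set of $\nu$. The zero set therefore has positive measure, so it contains a connected component of $\mathcal N$.

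Hence $\Psi_\zeta=W\Psi$ for a smooth vector field $W$ on a component of $U$. By Lemma 3.3, $\zeta$ has the same moment forms up to order $N$ as an element of $T$. Thus $\zeta\in T$, although $\zeta$ is a unit vector orthogonal to $T$. ∎

## 6 Application to the support-function oracle

Let $S$ be the pixel sampling operator of [8]. The molecules of Theorem 2.1 have the same sampled hull on every pixel grid. Exact projection onto the hull is therefore the same denoiser for all of them.

Now let $f$ and $E$ be as in Theorem 5.3. On a sufficiently fine grid, $S$ is injective on the finite-dimensional space $F(E)$, so the theorem also holds for the sampled hulls. Normalize the sampled images of $f$ to lie in the unit ball. Suppose that orientations are uniform and that the noise is Gaussian with known level.

Run the oracle of [8, Theorem D.2] without dimension reduction. For a finite $\rho$-net of unit directions, small $\delta$ and sufficiently many noisy images, it estimates the support function of $SK_f$ on the net to within $3\delta$, with any prescribed confidence.

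On this event, take any $g\in E$ whose sampled images lie in the unit ball and whose support values fit the estimates to within $3\delta$. The true molecule is one such choice. Both support functions are $1$-Lipschitz, so $d_{\mathrm H}(SK_f,SK_g)\le6\delta+2\rho$. Consequently
$$\min_{O}\|g-f\circ O\|_{L^2}\le C(f,E,S)\,(\delta+\rho).$$
The values computed for denoising thus also reconstruct the molecule.

## 7 Conclusion

Convex relaxation of the cryo-EM image set can lose the molecule, but only if the molecule is band-limited and has a balanced plane. These two conditions do not characterize the ambiguous molecules, since radial molecules satisfy both and are determined.

A full classification remains open, as does the smallest bandlimit at which ambiguity occurs. Theorem 2.1 shows that it is at most $11$. The constant in Theorem 5.3 comes from compactness, and we have no explicit bound for it.

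## Appendix A. Systems without a regular orientation

These systems include those of centered ellipsoids and of solids of revolution. We use the Maxwell–Sylvester theorem [7]: a real ternary form that is not divisible by $Q$ equals, modulo $Q$, a nonzero multiple of a product of real linear forms.

**Lemma A.1.** *If a nonconstant system $\phi$ has no regular orientation, then $\phi=\Gamma\circ p$ on $S^2$. Here $\Gamma$ is a sequence of real polynomials in one variable, and $p=\ell_1^a\ell_2^b$ for independent real linear forms $\ell_1,\ell_2$ and coprime integers $a\ge1$, $b\ge0$.*

*Proof.* Put $J_q=\xi\times\nabla q$. Along $c(t)=Re(t)$ we have $J_{\phi_j}=u_j'r_3-u_j^\perp c'$. A nontrivial relation $\alpha u'+\beta u^\perp=0$ makes every $J_{\phi_j}$ parallel to $\beta r_3+\alpha c'$, which is a nonzero triple of binary quadratic forms. Since this holds on every great circle, the $J_{\phi_j}$ are parallel everywhere.

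Divide a nonzero $J_{\phi_j}$ by the greatest common divisor of its components. The result is a homogeneous field $A$ with $\xi\cdot A=0$ and finitely many zeros in $\mathbb{CP}^2$. Choose a real plane whose complexification avoids these zeros. There the components of $A$ are coprime and proportional to quadratic forms, so $\deg A\le2$.

Let $\mathcal A$ be the algebra of polynomials $q$ with $J_q\times A=0$. It contains $Q$ and every $\phi_j$, and it is closed under division by $Q$.

Let $q\in\mathcal A$ be a nonconstant form that is not divisible by $Q$. Write
$$q=q_1+Qr,\qquad q_1=\lambda\prod_{i=1}^s\ell_i^{a_i},$$
where the $\ell_i=\langle n_i,\cdot\rangle$ are real and pairwise non-proportional. On the complex cone $Q=0$,
$$J_q=\lambda\prod_i\ell_i^{a_i-1}\,A_q,\qquad A_q=\sum_ia_i\Big(\prod_{l\ne i}\ell_l\Big)\,\xi\times n_i .$$

The field $A_q$ has no zero on the punctured cone. Indeed, a point $\xi$ of that cone is not a multiple of a real vector. So at most one $\ell_i$ vanishes at $\xi$, and in that case exactly one term survives. If none vanishes, $A_q$ is a nonzero multiple of $\xi\times v$, where $v=\sum_ia_in_i/\ell_i$. This is nonzero because $\xi\cdot v=\sum_ia_i\ne0=\xi\cdot\xi$.

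Hence $A=\mu A_q$ on the punctured cone, where $\mu\not\equiv0$ is holomorphic and homogeneous of degree $\deg A-s\le1$. Pull back by $(z_1^2-z_2^2,\ i(z_1^2+z_2^2),\ 2z_1z_2)$. Hartogs' theorem shows that $\mu$ is a constant or a linear form. Then $A-\mu A_q=Qw$ for a constant vector $w$, and taking the product with $\xi$ gives $w=0$. The components of $A$ are coprime, so $\mu$ is constant. Thus $s=\deg A$ and $A_q\propto A$.

If $s=1$, this determines $\ell_1$ up to scale. If $s=2$, then $A_q=\xi\times M\xi$ with $M=a_1n_1n_2^{T}+a_2n_2n_1^{T}$. Another form $\tilde q$ gives $\tilde M=\kappa M+\kappa'I$. Evaluating the associated quadratic forms at a nonzero real common zero of $\ell_1$ and $\tilde\ell_1$ gives $\kappa'=0$. So the linear factors agree up to scale, and the exponents are proportional.

In both cases there is one $p=\ell_1^a\ell_2^b\in\mathcal A$, with coprime exponents, such that every $q_1$ is a multiple of a power of $p$. Then $r\in\mathcal A$, and induction on the degree gives $q\in\mathbb R[Q,p]$. ∎

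In the next lemma, trigonometric polynomials are regarded as rational functions of $z=e^{it}$.

**Lemma A.2.** *Let $\gamma,\tilde\gamma$ be nonconstant real polynomials, and let $Z$ be the finite set of $s\in\mathbb C$ for which $\gamma(s)$ is a critical value of $\tilde\gamma$. Suppose that $\gamma(u)=\tilde\gamma(v)$ for real trigonometric polynomials $u,v$. Assume that $u$ is nonconstant, that it has no nonzero critical value in $Z$, and that the orders of its zeros have greatest common divisor one. Then $v=\varrho(u)$ for a real polynomial $\varrho$.*

*Proof.* By Lüroth's theorem, $\mathbb C(u,v)=\mathbb C(w)$ for a rational function $w$. Write $u=\pi(w)$ and $v=\varrho(w)$. The map $(\pi,\varrho)$ is generically injective.

Suppose that $\pi$ has a critical point $w_0$ with $\pi(w_0)\ne0,\infty$. Then $\pi(w_0)$ is a critical value of $u$, so $\tilde\gamma$ is invertible near $\varrho(w_0)$. This makes $\varrho$ a function of $\pi$ near $w_0$, contradicting generic injectivity.

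So $\pi$ branches only over $0$ and $\infty$, and $\pi=w^l$ after a Möbius change of $w$. The hypothesis on the zeros gives $l=1$. Finally, $\tilde\gamma\circ\varrho=\gamma$ excludes finite poles of $\varrho$, and $\varrho$ is real on the range of $u$. ∎

**Proposition A.3.** *Let $\phi,\tilde\phi$ be systems that are not band-limited and have no regular orientation. If $K_\phi=K_{\tilde\phi}$, they are congruent.*

*Proof.* Write $\phi=\Gamma\circ p$ and $\tilde\phi=\tilde\Gamma\circ q$ as in Lemma A.1, and put $k=\deg p$. By Proposition 4.2, there is an open interval $I\subset p(S^2)$ such that $\Gamma(I)$ consists of extreme points of $C_\phi=C_{\tilde\phi}$. By Observation 4.1 and (F1),
$$u\in V(p)\text{ takes a value in }I\quad\Longrightarrow\quad\Gamma(u)=\tilde\Gamma(v)\text{ for some }v\in V(q).\tag{A.1}$$

**1. A family of views.** Let $\Pi$ be the plane spanned by the gradients of $\ell_1$ and $\ell_2$, and let $u_0$ be a view of $p$ in $\Pi$. The form $p$ factors through projection onto $\Pi$, and $u_0$ has a zero. Hence $u_0$ has range $p(S^2)$.

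We claim that $\lambda u_0\in V(p)$ for $0<\lambda\le1$. The linear map $D_s$ of $\Pi$ that multiplies $\ell_1$ by $e^{bs}$ and $\ell_2$ by $e^{-as}$ preserves $p$. By continuity, $W=\lambda^{1/k}D_s$ has operator norm one for some $s$. Then $\mathrm{Id}-W^TW$ is positive semidefinite of rank at most one. So $W$ is an isometric embedding into $\mathbb R^3$ followed by projection onto $\Pi$, which proves the claim.

**2. The two systems differ by an affine substitution.** Apply (A.1) to $\lambda u_0$ for $\lambda$ near $1$. With finitely many exceptions in $\lambda$, Lemma A.2 applies to a nonconstant component. It gives a polynomial $\varrho$ with
$$\varrho(\lambda u_0)\in V(q),\qquad\Gamma=\tilde\Gamma\circ\varrho.$$
Exchanging the systems gives $\tilde\Gamma=\Gamma\circ\tilde\varrho$. So all these polynomials are affine.

The real affine maps that preserve $\Gamma$ are the identity and at most one reflection. Hence a single $\varrho(s)=\kappa s+\kappa_0$ serves for a sequence $\lambda\uparrow1$, and $\varrho(u_0)\in V(q)$. Likewise $\tilde\varrho(v_0)\in V(p)$, where $v_0$ is the corresponding view of $q$ and $\tilde\varrho$ has slope $\pm1/\kappa$. Nonzero views of $q$ have degree exactly $\deg q$, so $\deg q=k$.

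**3. The case $k\ne2$.** If $k$ is odd, all views have mean zero, so $\kappa_0=0$. If $k\ge4$ is even, every nonzero view of $q$ has a multiple zero. Then $-\kappa_0/(\kappa\lambda)$ is a critical value of $u_0$ for infinitely many $\lambda$, so again $\kappa_0=0$. The same argument applies to $\tilde\varrho$.

Measure a form by the Hilbert–Schmidt norm of its symmetric tensor. Restriction to a plane does not increase this norm, and preserves it only if the form factors through projection onto that plane. Step 2 gives $|\kappa|\,\|p\|\le\|q\|$ and the reverse inequality. Hence $q$ is congruent to $\kappa p$, and $\tilde\phi$ is congruent to $\tilde\Gamma(\kappa p)=\phi$.

**4. The case $k=2$.** On $S^2$, the function $q'=\varrho^{-1}\circ q$ is a quadratic form, and $\tilde\phi=\Gamma\circ q'$. By Step 2, $p$ and $q'$ have the same range $[\lambda_-,\lambda_+]$. Each has three distinct eigenvalues, and it remains to match the middle ones.

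By Cauchy interlacing and its converse, the ranges of the views of either form are exactly the closed subintervals of $[\lambda_-,\lambda_+]$ that contain its middle eigenvalue. Call these intervals *admissible* for the form. We have the following property.

> (∗) If a nondegenerate interval meeting $I$ is admissible for one form, then either it or its image under the reflection preserving $\Gamma$ (if there is one) is admissible for the other.

When the endpoints avoid a finite set, this follows from Observation 4.1, (F1) and Lemma A.2. The general case follows by taking limits.

Suppose first that $\Gamma$ has no reflection. If the middle eigenvalues differ, take $\mu$ strictly between them. Each of $[\lambda_-,\mu]$ and $[\mu,\lambda_+]$ is admissible for exactly one form, and one of these intervals meets $I$. This contradicts (∗).

Now suppose that $\Gamma$ has a reflection. After a translation $\Gamma$ is even, so negating either form does not change its system. Negate both if necessary, so that $\lambda_+\ge-\lambda_-$. If equality holds, negate them separately so that both middle eigenvalues are nonnegative. Replacing $I$ by a subinterval of $I$ or $-I$, we may assume that $I\subset(0,\infty)\cap[\lambda_-,\lambda_+]$.

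Suppose that the middle eigenvalues are $\mu_1<\mu_2$, and take $\mu\in(\mu_1,\mu_2)$. The interval $[\mu,\lambda_+]$ is admissible for the second form, while neither it nor its negative is admissible for the first. By (∗) it misses $I$. Since $\mu$ is arbitrary, $I\subset(0,\mu_1)$. But for $s\in I$, the interval $[s,\mu_1]$ is admissible for the first form, and neither it nor its negative contains $\mu_2$. This contradicts (∗).

The two forms therefore have the same eigenvalues, and the systems are congruent. ∎

**Remark A.4.** For $p=\xi_1\xi_2$, interlacing gives $V(p/2)\subset V(p)$, and both sets have interior in the three-dimensional space of binary quadratic forms. The view maps are analytic, so under uniform orientations each law is equivalent to Lebesgue measure on its range. In the notation of Section 2, the non-congruent densities $\chi_0+\eta\,p(\partial)\chi$ and $\chi_0+\tfrac12\eta\,p(\partial)\chi$ therefore have image laws that are not mutually singular.
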